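\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RHinf}{\mathbf{RH}_\infty}
\newcommand{\IU}{\mathbb{U}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\diag}{\operatorname{diag}}

\title{Short Proofs on the Robust Instability Radius\\ of Cyclic Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nominally strictly unstable ring of an odd number $n$ of identical linear agents with multiplicative perturbations. Hara, Iwasaki and Hori stated that a quantity $\varrho_+$ bounds three robust instability radii from below, and that the dynamic radius equals $\varrho_+$ for first order time-lag agents. We give short proofs. The bound follows from the arithmetic-geometric mean inequality and Rouch\'e's theorem, with no rational approximation. It holds for all three radii when $\varrho_+\le1$, which is automatic if the agents have no pole in the open right half plane. When $\varrho_+>1$, it still holds for homogeneous and for complex parametric perturbations, but an example shows that it can fail for heterogeneous dynamic ones. For agents $K/(\tau s+1)$ with $K,\tau>0$ and coupling gain $\mu$, where $\mu K\cos(\pi/n)>1$, we write down stabilizing all-pass perturbations directly. This gives the radius $\cos(\pi/n)-1/(\mu K)$ and corrects the closed form in the original statement.
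\end{abstract}

\section{Introduction}
\label{sec:intro}

Biological oscillators such as the Repressilator \cite{EL} are often modeled as rings of similar agents with an unstable equilibrium. Since the models are inexact, one would like to know how large an error the instability can survive. The robust instability radius (RIR) \cite{HIH20} is the infimum of the $H_\infty$ norms of the stable perturbations that stabilize the system. Finding it is a minimum norm version of strong stabilization \cite{YBL}, and small gain arguments such as that of \cite{Inoue} give only lower bounds in general.

For rings, Hara, Iwasaki and Hori \cite{HIH21} stated a lower bound $\varrho_+$ (their Theorem~1) and its exactness for first order time-lag agents (their Proposition~2). They omitted both proofs, and also that of the convexity lemma on which the bound rests. The closest later work is by Hara, Hori, Iwasaki, Kao and Khong \cite{Exact}, who treat stable, strictly proper agents. Their proof of the bound \cite[Sec.~IV-B]{Exact} has four stages:
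\begin{enumerate}
\item The logarithm of a disk is shown to be convex.
\item The perturbed agents are replaced by their geometric mean.
\item This irrational mean is approximated by a real rational function that still stabilizes the network.
\item The bound for homogeneous perturbations in \cite{Bounds} is applied.
\end{enumerate}
For exactness \cite[Secs.~III and V]{Exact}, they use a modified Nyquist criterion, phase change rate conditions, and monotonicity and convexity of the inverse Nyquist plot to construct a marginally stabilizing perturbation. Their arguments also give equality of the heterogeneous and homogeneous radii and exactness for a class of higher order agents. We do not reprove those further results.

This paper shows that the two statements of \cite{HIH21} need much less. For the lower bound, the geometric mean only has to locate one unstable root. Rouch\'e's theorem does this whether or not the mean is rational, so the approximation stage disappears. The one estimate needed comes from averaging the polar equation of a disk. For exactness, we design the all-pass perturbation for an angle slightly smaller than the critical angle $\pi/n$. It then stabilizes the ring outright, as a single quadratic shows. This removes the marginal stabilization, the subsequent perturbation step and the Nyquist analysis.

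Several ingredients are not ours. The geometric mean is the idea of \cite{HIH21,Exact}, and Lemma~\ref{lem:mean} below is a form of their convexity lemma. Lemma~\ref{lem:rouche} is the usual small gain argument for instability (cf.\ \cite{Inoue,Bounds}), applied to a holomorphic perturbation. First order all-pass perturbations are used in \cite{HIH20,HIH21,Exact}. Lemma~\ref{lem:walsh}, needed only for unstable agents, is a case of Walsh's coincidence theorem \cite{Walsh}, and we prove it by Laguerre's classical argument \cite{Marden}.

The statements in \cite{HIH21} need two corrections. First, Theorem~1 there does not assume that the agents are stable, and its bound for heterogeneous dynamic perturbations can fail when $\varrho_+>1$. This can happen only if the agents have a pole in the open right half plane. We prove the rest of that theorem and give a counterexample to this part. Second, the equalities $\rho_*=\varrho_+=1/\|g_1\|_{L_\infty}$ in Proposition~2 there are right, but the closed form and the instability condition printed with them are not.

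Section~\ref{sec:setting} sets up the problem and applies Rouch\'e's theorem. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:exact} treats first order agents, and Section~\ref{sec:concl} concludes.

We write ORHP and CRHP for the open and closed right half planes, and $\RHinf$ for the proper real rational functions with no pole in the CRHP. The norms $\|\cdot\|_{H_\infty}$ and $\|\cdot\|_{L_\infty}$ are the suprema of the modulus over the CRHP and over the imaginary axis. We put $\II_n:=\{1,\ldots,n\}$, $\ID_r:=\{z\in\mathbb{C}:|z-1|\le r\}$, $1/\infty:=0$ and $\inf\emptyset:=\infty$.

\section{Robust Instability for a Ring of Agents}
\label{sec:setting}

\subsection{Problem setting}

Let $n$ be odd and $\mu>0$. Let $h=N/D$ be a nonconstant proper rational function, where $N$ and $D$ are coprime real polynomials. The network is
\[
y_i=(1+\delta_i)h\,u_i,\qquad u_i=-\mu y_{i-1},\qquad i\in\II_n,\qquad y_0:=y_n .
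\]
The perturbation $\Delta=\diag(\delta_1,\ldots,\delta_n)$ has norm $\|\Delta\|:=\max_i\|\delta_i\|_{H_\infty}$. Clearing the denominator of $h$ in the characteristic equation $1+\mu^nh^n\prod_i(1+\delta_i)=0$ gives the characteristic function
\[
\chi_\Delta:=D^n+\mu^nN^n\prod_{i=1}^n(1+\delta_i).
\]
We say that $\Delta$ \emph{stabilizes} the network if $\chi_\Delta$ has no zero in the CRHP.\footnote{Requiring well-posedness as well changes none of our results. It can only increase the radii, and our stabilizing perturbations are built for strictly proper $h$.} The nominal network is \emph{strictly unstable} if $\chi_0$ has a zero in the ORHP. Each of the three RIRs is the infimum of $\|\Delta\|$ over the stabilizing members of one class:
\begin{itemize}
\item[(i)] $\rho_*$, for heterogeneous dynamic perturbations $\delta_i\in\RHinf$;
\item[(ii)] $\rho_h$, for homogeneous dynamic perturbations $\delta_1=\cdots=\delta_n\in\RHinf$;
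\item[(iii)] $\rho_c$, for complex parametric perturbations $\delta_i\in\mathbb{C}$.
\end{itemize}
By inclusion, $\rho_*\le\rho_h$.

For $k\in\II_n$, define
\[
\psi_k:=\frac{(2k-1)\pi}{n},\qquad \lambda_k:=\mu e^{j\psi_k},\qquad
g_k:=\frac{\lambda_kh}{1-\lambda_kh}=\frac{\lambda_kN}{D-\lambda_kN}.
\]
The $\lambda_k$ are the roots of $\lambda^n=-\mu^n$. Hence, for any function $m$,
\begin{equation}\label{eq:factor}
m^n=\prod_{i=1}^n(1+\delta_i)\quad\Longrightarrow\quad
\chi_\Delta=\prod_{k=1}^n(D-\lambda_kNm).
\end{equation}
Let $\IU$ be the set of $k$ for which $g_k$ has a pole in the CRHP. It is nonempty when the nominal network is strictly unstable, which we assume from now on. The bound in question is
\[
\varrho_+:=\max_{k\in\IU}\frac{1}{\|g_k\|_{L_\infty}} .
\]

\subsection{Preliminary lemma}

We use Rouch\'e's theorem in the following form. If $f$ and $v$ are holomorphic on a closed half disk and $|v|<|f|$ on its boundary, then $f$ and $f-v$ have equally many zeros in its interior.

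\begin{lemma}\label{lem:rouche}
Let $0\le r<\varrho_+$, and let $m$ be holomorphic on the CRHP with values in $\ID_r$. Then $D-\lambda_kNm$ has a zero in the ORHP for some $k\in\II_n$.
\end{lemma}

\begin{proof}
Take $k\in\IU$ attaining $\varrho_+$, and put $f:=D-\lambda_kN$. Since $\|g_k\|_{L_\infty}$ is finite, $g_k$ is proper, and $f$ has no imaginary zero. As $k\in\IU$, the polynomial $f$ has a zero in the ORHP. We have $r|g_k|<1$ on the imaginary axis and at infinity, hence on the boundary of every large half disk $\{\Re s\ge0,\ |s|\le R\}$. On that boundary,
\[
|\lambda_kN(m-1)|\le r|g_k|\,|f|<|f| .
\]
By Rouch\'e's theorem, $f-\lambda_kN(m-1)=D-\lambda_kNm$ has a zero inside.
\end{proof}

\section{Cyclic Network with Heterogeneous Perturbations}
\label{sec:lower}

By \eqref{eq:factor} and Lemma~\ref{lem:rouche}, it remains to find a holomorphic $n$th root of $\prod_i(1+\delta_i)$ with values in $\ID_r$.

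\subsection{Roots of products in a disk}

\begin{lemma}\label{lem:mean}
Let $0\le r<1$ and $z_1,\ldots,z_n\in\ID_r$. Then $m:=\exp\bigl(\frac1n\sum_i\log z_i\bigr)$ lies in $\ID_r$, where $\log$ is the principal logarithm.
\end{lemma}

\begin{proof}
Expanding $|z-1|^2$ shows that a point $z\ne0$ lies in $\ID_r$ if and only if $|z|+(1-r^2)/|z|\le2\cos(\arg z)$. Also $|\arg z_i|<\pi/2$. The arithmetic-geometric mean inequality and the concavity of the cosine on $(-\pi/2,\pi/2)$ give
\[
|m|+\frac{1-r^2}{|m|}
\le\frac1n\sum_{i=1}^n\Bigl(|z_i|+\frac{1-r^2}{|z_i|}\Bigr)
\le\frac2n\sum_{i=1}^n\cos(\arg z_i)\le2\cos(\arg m).\qedhere
\]
\end{proof}

The next lemma is needed only for $\rho_c$, and only when $\varrho_+>1$. A reader interested in stable agents may skip it.

\begin{lemma}\label{lem:walsh}
For any $r\ge0$, any integer $n\ge1$ and any $z_1,\ldots,z_n\in\ID_r$, there is $m\in\ID_r$ with $m^n=z_1\cdots z_n$.
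\end{lemma}

\begin{proof}
By induction on $n$, it suffices to show that $p(\zeta):=\zeta^n-z^{n-1}y$ has a root in $\ID_r$ whenever $z,y\in\ID_r$ and $n\ge2$. Suppose that its roots $\zeta_1,\ldots,\zeta_n$ all lie outside $\ID_r$. Then $p(z)=z^{n-1}(z-y)\ne0$, and
\[
\frac1n\sum_{l=1}^n\frac1{z-\zeta_l}=\frac{p'(z)}{np(z)}=\frac1{z-y}.
\]
For $\zeta\neq z$ and $v:=1/(z-\zeta)$, the condition $\zeta\notin\ID_r$ reads $|(z-1)v-1|>r|v|$, that is,
\[
(r^2-|z-1|^2)|v|^2+2\Re\bigl((z-1)v\bigr)<1 .
\]
The left side is convex in $v$. The inequality holds at each $1/(z-\zeta_l)$, so it holds at their average $1/(z-y)$. Thus $y\notin\ID_r$, a contradiction.
\end{proof}

\subsection{Lower bound on the RIR}

\begin{theorem}\label{thm:lower}
Let $n$ be odd, let $h$ be a nonconstant proper real rational function, and let the nominal network be strictly unstable. Then
\[
\min\{\varrho_+,1\}\le\rho_*,\qquad \varrho_+\le\rho_h,\qquad \varrho_+\le\rho_c .
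\]
If $h$ has no pole in the ORHP, then $\varrho_+\le1$, so $\varrho_+$ is a lower bound on all of $\rho_*$, $\rho_h$ and $\rho_c$.
\end{theorem}

\begin{proof}
Let $r:=\|\Delta\|<\varrho_+$. If $r<1$, then in each of the three classes
\[
m:=\exp\Bigl(\frac1n\sum_{i=1}^n\log(1+\delta_i)\Bigr)
\]
is holomorphic on the CRHP, and it takes values in $\ID_r$ by Lemma~\ref{lem:mean}. If $r\ge1$, take $m:=1+\delta_1$ in class (ii), and take the constant $m$ of Lemma~\ref{lem:walsh} in class (iii). In each of these cases $m^n=\prod_i(1+\delta_i)$. By Lemma~\ref{lem:rouche} and \eqref{eq:factor}, $\chi_\Delta$ has a zero in the ORHP. This proves the three inequalities.

If $\varrho_+>1$, then Lemma~\ref{lem:rouche} with $r=1$ and $m=0$ shows that $D$ has a zero in the ORHP. This proves the last statement.
\end{proof}

\subsection{Agents with unstable poles}

The minimum with $1$ in Theorem~\ref{thm:lower} cannot be dropped. The following result is not used elsewhere, and it does not conflict with \cite{Exact}, where the agents are stable.

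\begin{prop}\label{prop:counter}
For $n=3$ and $\mu=1$, there is a strictly proper unstable $h$ such that the nominal network is strictly unstable and $\rho_*<3\le\varrho_+$.
\end{prop}

\begin{proof}
For $0<\varepsilon<1$, put
\[
w(s):=\frac{s-1}{s+1},\qquad \phi_\varepsilon:=1+3(1+\varepsilon s)w,\qquad h:=-1/\phi_\varepsilon .
\]
Note that $|w|\le1$ on the CRHP. Since $\lambda_2=-1$, we have $g_2=1/(3(1+\varepsilon s)w)$. This function has a pole at $s=1$ and $L_\infty$ norm $1/3$. So the nominal network is strictly unstable and $\varrho_+\ge3$, and $h$ is unstable by Theorem~\ref{thm:lower}. With $N=-(s+1)$ and $D=(s+1)\phi_\varepsilon$,
\[
\chi_\Delta=(s+1)^3(\phi_\varepsilon^3-P),\qquad P:=(1+\delta_1)(1+\delta_2)(1+\delta_3).
\]

For $t,\beta>0$, set $\delta_2=\delta_3=t$, and define $\delta_1\in\RHinf$, a real polynomial in $w$, by
\begin{equation}\label{eq:design}
(1+t)^2(1+\delta_1)=(1+3w)^3-4(\beta+w)^4 .
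\end{equation}
At $(t,\beta)=(3,1)$ this gives
\[
16\,\delta_1=-19-7w+3w^2+11w^3-4w^4,
\]
so $\|\delta_1\|_{H_\infty}\le44/16<3$. By continuity of the coefficients, we can fix $t<3$ and $\beta>1$ with $\|\Delta\|<3$. This $\Delta$ does not depend on $\varepsilon$.

On the CRHP we have $|P|\le(1+\|\Delta\|)^3<4^3$. For $s\neq1$ in the CRHP we also have
\[
|\phi_\varepsilon|=|w|\,|3+3\varepsilon s+1/w|\ge|w|\bigl(3+\Re(1/w)\bigr),
\]
and the right side tends to $4$ as $|s|\to\infty$. Hence there is $R$, independent of $\varepsilon$, such that $\phi_\varepsilon^3-P$ has no zero in the CRHP with $|s|\ge R$. On the remaining closed half disk, \eqref{eq:design} shows that $\phi_\varepsilon^3-P$ converges uniformly to $4(\beta+w)^4$ as $\varepsilon\to0$. This limit has no zero there because $\beta>1$. So $\Delta$ stabilizes the network for small $\varepsilon>0$.
\end{proof}

\section{Exact RIR Analysis}
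\label{sec:exact}

\subsection{First order time-lag agents}

Let
\begin{equation}\label{eq:lag}
h(s)=\frac{K}{\tau s+1},\qquad K>0,\quad\tau>0,
\end{equation}
and put $b:=1/(\mu K)$ and $\theta_n:=\pi/n$. In the scaled variable $x:=b\tau s$,
\begin{equation}\label{eq:gk}
\mu h=\frac1{x+b},\qquad g_k=\frac{e^{j\psi_k}}{x+b-e^{j\psi_k}} .
\end{equation}
Thus the nominal network is strictly unstable exactly when $b<\cos\theta_n$.

\begin{prop}\label{prop:exact}
Let $n$ be odd, let $h$ be given by \eqref{eq:lag}, and assume $\mu K\cos\theta_n>1$. Then
\[
\rho_*=\rho_h=\varrho_+=\frac1{\|g_1\|_{L_\infty}}=\cos\theta_n-\frac1{\mu K}.
\]
Moreover, for every $\alpha\in(0,\theta_n)$, the network is stabilized by $\Delta=\delta I$ with
\begin{equation}\label{eq:allpass}
\delta=r\,\frac{x-a}{x+a},\qquad r:=\cos\alpha-b,\qquad a:=1+\cos\alpha .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:gk}, $k\in\IU$ if and only if $\cos\psi_k\ge b$, and then $1/\|g_k\|_{L_\infty}=\cos\psi_k-b$. This is largest for $k=1$, so Theorem~\ref{thm:lower} gives
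\[
\cos\theta_n-b=\varrho_+\le\rho_*\le\rho_h .
\]
The function \eqref{eq:allpass} is in $\RHinf$ and has norm $r$, which tends to $\cos\theta_n-b$ as $\alpha\uparrow\theta_n$. It therefore suffices to prove that it stabilizes.

By \eqref{eq:factor} with $m=1+\delta$, each zero of $\chi_\Delta$ is a root of
\[
q_\psi(x):=(x+b)(x+a)-e^{j\psi}\bigl((1+r)x+(1-r)a\bigr)
\]
for some $\psi=\psi_k$. All $\psi_k$ lie in the interval $J:=(\alpha,2\pi-\alpha)$. Since $r>0$ and $1-r>b$, the quadratic $q_\pi$ has positive coefficients, so its roots lie in the open left half plane. The roots of the monic polynomial $q_\psi$ move continuously with $\psi$. So we need only exclude imaginary roots for $\psi\in J$.

If $q_\psi(jy)=0$ with $y$ real, then comparing moduli gives
\[
(y^2+b^2)(y^2+a^2)-(1+r)^2y^2-(1-r)^2a^2=0 .
\]
This is a monic quadratic in $y^2$ with negative constant term, so it has exactly one nonnegative solution $y^2$. Each $y$ determines $e^{j\psi}$, because $(1+r)jy+(1-r)a\ne0$. Hence there are at most two pairs $(y,e^{j\psi})$ with $q_\psi(jy)=0$. At $x=j\sin\alpha$,
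\[
\frac{x-a}{x+a}=-\frac{1+e^{-j\alpha}}{1+e^{j\alpha}}=-e^{-j\alpha},
\qquad\text{so}\qquad
e^{j\alpha}(1+\delta)=e^{j\alpha}-r=x+b .
\]
Thus $q_\alpha(j\sin\alpha)=0$, and by conjugation $q_{-\alpha}(-j\sin\alpha)=0$. These are the two pairs, and neither has $\psi\in J$.
\end{proof}

\subsection{Numerical example}

In \cite[Proposition~2]{HIH21}, the instability condition is printed as $K<\mu\cos\theta_n$ and the radius as $1-K/(\mu\cos\theta_n)$. They should read $\mu K\cos\theta_n>1$ and $\cos\theta_n-1/(\mu K)$.

Take the example of that paper, $n=9$, $\mu=3$ and $K=\tau=1$. The printed expression is about $0.645$, while Proposition~\ref{prop:exact} gives $\rho_*\approx0.606$. The choice $\alpha=\pi/10$ in \eqref{eq:allpass} gives the stabilizing perturbation
\[
\delta(s)\approx0.618\,\frac{s-5.853}{s+5.853},
\]
whose norm is already below the printed value.

\section{Conclusion}
\label{sec:concl}

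For a strictly unstable odd ring whose agents have no pole in the ORHP, the bound $\varrho_+$ on all three RIRs follows from one averaging inequality and Rouch\'e's theorem. For first order time-lag agents, one quadratic shows that it equals the dynamic RIR. For general agents, the bound persists for $\rho_h$ and $\rho_c$, while for $\rho_*$ it can fail once $\varrho_+>1$.

Two questions are left open here: (i) for which unstable agents $\varrho_+\le\rho_*$ remains true when $\varrho_+>1$, and (ii) whether designing at a smaller angle also shortens the proofs for the higher order agents of \cite{Exact}.

\end{document}
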